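# Generalized entropies and the size of imperfect catalysts

Claude

*Autonomous unpublished manuscript*

A finite classical system is to be taken from a distribution $p$ to a distribution $q$ by an equilibrium-preserving stochastic process, with the help of a catalyst having $W$ degenerate states, and with total error $\delta$. The least possible $W$ is studied for fixed $p,q$ and $\delta\to0$. If the ordinary second law holds strictly but a Rényi law of some finite positive order does not, $W$ is determined up to a constant factor. Apart from explicit logarithms it is $\delta^{-\nu}$, where $\nu$ is the sum of $\alpha/|\alpha-1|$ over the nearest such order $\alpha$ on each side of unity. For strictly positive $q$, the same exponent holds when both marginals are exact and $\delta$ is the residual mutual information. If the ordinary law does not hold strictly and a catalyst is needed, $\ln W$ grows as a power of $1/\delta$, whose exponent and coefficient are obtained exactly. In the remaining case $W$ is at most polylogarithmic in $1/\delta$.

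PACS numbers: 05.70.Ln, 05.20.-y, 02.50.-r, 89.70.Cf

## I. INTRODUCTION

Many functionals besides the Boltzmann-Gibbs-Shannon entropy obey an H-theorem, and each of them forbids certain changes of state. No experiment controls a distribution exactly, however. For this reason Lesche [1] required an entropy to be insensitive to small errors, uniformly in the number of states, and showed that the Rényi entropies fail the test. This leads to a physical question: which prohibitions remain in force at a given precision, and can everything that they permit be done?

Abe, Kaniadakis, and Scarfone [2] considered a large class of entropies, written as integrals of the truncated sums $\sum_i(p_i-f(t))_+$. They asked which members are physically relevant and obtained a sufficient condition for stability (see also Refs. [3,4]). Their representation is our starting point.

The number of states becomes important when a small system is driven by a large apparatus, or catalyst [5], which must be restored after use. If restoration is exact, the Rényi entropies supply a continuum of second laws [6-8]. If a fixed error is allowed, no law remains [8,9]. If the error is a small multiple of $1/\ln W$, where $W$ is the number of states of the catalyst, essentially only the ordinary law remains [8]. The loss of the others has been attributed to their instability [10].

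Less is known about the size needed for a given error. The optimal catalyst serving all transitions at once was found in Ref. [11]. Müller [12] showed that the ordinary law suffices if the catalyst may retain an arbitrarily weak correlation with the system, and left efficient constructions open. Many-copy constructions give $\ln W=O(\ln(1/\delta))$ [13]. The closest earlier result is that of Rubboli and Tomamichel [14], who proved by a continuity bound that this order is necessary when a Rényi law of order in $[1/2,1)$ is violated. Other size bounds appear in Refs. [15,16]. To our knowledge, the power of $1/\delta$ required for a general pair of distributions has not been determined.

In this paper, we determine it for finite classical systems. Lesche's perturbations of size $\delta$ change the Rényi entropy of order $\alpha$ by a fixed amount once $W$ is about $\delta^{-\alpha/|\alpha-1|}$. We show that, when the ordinary law holds strictly, the optimal size is, up to logarithms, the product of at most two such thresholds. They belong to the nearest orders above and below unity at which the Rényi law ceases to be strict. When the ordinary law does not hold strictly, we find the exact asymptotics of $\ln W$. The three examples of Ref. [2] are then related to the two regimes.

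## II. GENERALIZED ENTROPIES AS SECOND LAWS

The system has $d$ states and an equilibrium distribution $\pi$ with all $\pi_i>0$. The catalyst has $W$ states and a uniform equilibrium distribution. We write $r\to r'$ if some stochastic matrix on the $dW$ joint states fixes the product equilibrium and maps $r$ to $r'$. For uniform $\pi$ these are the doubly stochastic matrices.

Fix distributions $p$ and $q$ of the system. Let $W(\delta)$ be the least $W$ for which there are a catalyst distribution $c$ and a joint distribution $r$ with

$$p\otimes c\to r,\qquad \|r-q\otimes c\|_1\le2\delta. \tag{1}$$

We define $W_U(\delta)$ by requiring in addition that $r=q\otimes c'$ for some $c'$. We define $W_M(\delta)$ by requiring instead that the marginals of $r$ be exactly $q$ and $c$. Both are at least $W(\delta)$.

Throughout, $\delta$ is sufficiently small and $D=\ln(1/\delta)$. The letter $C$ denotes positive constants depending only on $p,q,\pi$, and $\asymp$ denotes equality up to such constants.

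With $(x)_+=\max\{0,x\}$, put

$$A[r;s]=\sum_{i,j}(r_{ij}-\pi_ie^{-s})_+ . \tag{2}$$

Blackwell's theorem [17] states that $r\to r'$ if and only if $A[r';s]\le A[r;s]$ for all real $s$. It implies that a given $c$ admits Eq. (1) if and only if

$$F(s)\equiv A[p\otimes c;s]-A[q\otimes c;s]\ge-\delta\qquad\text{for all }s. \tag{3}$$

We recall the argument (cf. Ref. [18]). Necessity follows from $|A[r;s]-A[r';s]|\le\frac12\|r-r'\|_1$. For sufficiency, take $r$ to be the equilibrium if this satisfies Eq. (1). Otherwise obtain $r$ by clipping the ratios $q_ic_j/\pi_i$ to an interval $[h_0,h_1]$, chosen so that mass $\delta$ is removed above and added below. Then $A[r;s]$ equals $0$, $A[q\otimes c;s]-\delta$, or $1-We^{-s}$, according as $e^{-s}$ lies above, inside, or below the interval. Each value is at most $A[p\otimes c;s]$.

The error can be confined to the catalyst at little cost:

$$W_U(C\delta)\le C\,W(\delta). \tag{4}$$

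Indeed, let $c$ satisfy Eq. (3) and let $i_0$ maximize $q_i/\pi_i$. Set $c'_j=\min\{c_j,h\}$, with $h$ chosen to remove mass $\delta/q_{i_0}$. Spread this mass evenly over $\lceil W/\pi_{i_0}\rceil$ new states, on which $c$ vanishes. The contribution of the old states to $A[q\otimes c';s]$ is either zero or at most $A[q\otimes c;s]-\delta$. If the new states contribute at all, then $1-A[q\otimes c';s]\ge We^{-s}\ge1-A[p\otimes c;s]$. Hence $p\otimes c\to q\otimes c'$.

For a weight $w\ge0$, consider

$$S_w[r]=\int ds\,w(s)\,(1-A[r;s]). \tag{5}$$

For uniform $\pi$, the substitution $dt=w\,ds$, $f(t)\propto e^{-s}$ turns this into the generalized entropy of Ref. [2], up to an additive constant. Its change from $p\otimes c$ to $q\otimes c$ is $\int wF$, and only this change needs to converge. Thus integrating Eq. (3) against $w$ combines the H-theorem with a stability estimate. Our lower bounds will come from suitable choices of $w$.

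Writing $x_j=-\ln c_j\ge0$ for the nonzero $c_j$, we have

$$F(s)=\sum_jc_jk(s-x_j),\qquad k(s)=\sum_i\big[\min\{q_i,\pi_ie^{-s}\}-\min\{p_i,\pi_ie^{-s}\}\big], \tag{6}$$

$$|F(s)|\le We^{-s}. \tag{7}$$

If $k\equiv0$, no catalyst is needed, and we exclude this case. The function $k$ is continuous and piecewise affine in $e^{-s}$. Hence there are $a<b$ and $\ell>0$ such that $k$ vanishes on $(-\infty,a]$, has one strict sign on $(a,a+\ell]$, and equals $\sigma e^{-s}$ on $[b,\infty)$. Here $\sigma=\pi(\operatorname{supp}q)-\pi(\operatorname{supp}p)$.

Write $\hat k(\theta)=\int k(s)e^{\theta s}ds$. Termwise integration for $0<\alpha<1$, followed by analytic continuation, gives

$$\hat k(1-\alpha)=\Delta(\alpha)\equiv\frac{\sum_ip_i^\alpha\pi_i^{1-\alpha}-\sum_iq_i^\alpha\pi_i^{1-\alpha}}{\alpha(\alpha-1)},\qquad \hat F(1-\alpha)=\Delta(\alpha)\sum_jc_j^\alpha , \tag{8}$$

with sums over the supports. This holds for $\alpha>0$, and for all $\alpha$ if $\sigma=0$. The function $\Delta$ is analytic, except for a simple pole of residue $\sigma$ at the origin when $\sigma\ne0$. It has finitely many real zeros.

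For $\alpha>0$, the inequality $\Delta(\alpha)>0$ says that the Rényi divergence of order $\alpha$ from $\pi$ strictly decreases. In particular,

$$\Delta(1)=\sum_ip_i\ln\frac{p_i}{\pi_i}-\sum_iq_i\ln\frac{q_i}{\pi_i}$$

is the ordinary entropy production.

Catalysts will be built from continuous profiles. Let $v\ge0$ be bounded and supported in $[x',x'']$, and put $N(x)=\int_{x'}^xe^yv(y)dy$. Place a point $x_j$ at each jump of $\lfloor N\rfloor$, and set

$$Z=\sum_je^{-x_j},\qquad G(s)=\sum_je^{-x_j}k(s-x_j).$$

Then

$$\Big|Z-\int v\Big|\le e^{-x'},\qquad |G(s)-(v*k)(s)|\le3e^{-s}. \tag{9}$$

To see this, integrate by parts to bound $|\sum_j\phi(x_j)-\int\phi\,dN|$ by $|\phi(x'')|$ plus the variation of $\phi$ on $[x',x'']$. Apply the bound to $e^{-x}$ and to $e^{-x}k(s-x)$. The latter is a difference of two monotone functions with values in $[0,e^{-s}]$.

The catalyst $c_j=e^{-x_j}/Z$ has at most $\int e^xv$ states, and its function $F$ is $Z^{-1}G(s-\ln Z)$.

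## III. POWER-LAW REGIME

In this section $\Delta(1)>0$. Let $\alpha_+$ be the smallest zero of $\Delta$ in $(1,\infty)$ and $\alpha_-$ the largest zero in $[0,1)$, when they exist. Let $m_\pm$ be their multiplicities, and define

$$\theta_\pm=|\alpha_\pm-1|,\qquad \Lambda_\pm=\delta^{-\alpha_\pm/\theta_\pm}D^{(m_\pm-1)/\theta_\pm}. \tag{10}$$

If $\alpha_-=0$, we put $\Lambda_-=D^{m_-}$ instead. If a zero is absent, the corresponding $\Lambda$ is $1$ and the corresponding $m$ is $0$.

For each zero that exists, define $Y_\pm$ by $e^{\theta_\pm Y_\pm}=D^{m_\pm-1}/\delta$. Then $Y_\pm\asymp D$ and $\Lambda_+=e^{Y_+}/\delta$. If $\alpha_->0$, then $\Lambda_-=\delta e^{Y_-}$.

### 1. Lower bound

Let $c$ satisfy Eq. (3). By Eq. (8), $\int F=\Delta(1)$, and $F$ is orthogonal to $e^{(1-\alpha_\pm)s}$ times any polynomial of degree less than $m_\pm$. We first find $s_0$ such that

$$e^{s_0}\ge\Lambda_+/C,\qquad \int_{s_0}^\infty F\ge\tfrac34\Delta(1). \tag{11}$$

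If $\alpha_+$ is absent, take $s_0=a$. Otherwise let $x_*=\min_jx_j$ and $s_1=x_*+a$, so that $F$ vanishes below $s_1$. For $s\ge s_1$ choose

$$w(s)=(1+s-s_1)^{m_+-1}e^{-\theta_+(s-s_1)}.$$

Since $\int Fw=0$ and $|F|\le F+2\delta$, we obtain

$$\int_{s_1}^\infty|F|w\le C\delta. \tag{12}$$

On $(s_1,s_1+\ell]$ all nonzero terms $c_jk(s-x_j)$ have the same sign, so that $|F(s)|\ge e^{-x_*}|k(s-x_*)|$. Hence Eq. (12) gives $e^{-x_*}\le C\delta$, that is, $s_1\ge D-C$.

Put $s_0=s_1+Y_+-R$ with $R$ fixed. Since $w$ is log-concave, its minimum on $[s_1,s_0]$ is attained at an endpoint. For small $\delta$ it is at least $\delta e^{\theta_+R}/C$, with $C$ independent of $R$. Therefore $\int_{-\infty}^{s_0}|F|\le Ce^{-\theta_+R}$, and a large $R$ gives Eq. (11).

Now use the variable $y=s-s_0$ and put $V=We^{-s_0}$, so that $|F|\le Ve^{-y}$. We claim that $V\ge\Lambda_-/C$. If $\alpha_-$ is absent, this follows at once from Eq. (11). Otherwise, for any $w\ge0$ on $(-\infty,Y)$ with $w\ge1$ on $[0,Y-1]$, the inequality $F+\delta\ge0$ gives

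$$\tfrac34\Delta(1)\le\int_{y<Y}Fw+\delta\int_{y<Y}w+Ve^{1-Y}. \tag{13}$$

For $\alpha_->0$, take $Y=Y_--R$, with a new constant $R$, and

$$w=e^{\theta_-y}(1-y/Y)^{m_--1}.$$

Log-concavity shows that $w\ge1$ on $[0,Y-1]$. The second term of Eq. (13) is at most $Ce^{-\theta_-R}$, and we fix $R$ to make it less than $\Delta(1)/4$. By orthogonality, the first term equals $-\int_{y>Y}Fw$. It is therefore at most

$$CVe^{-(1-\theta_-)Y}Y^{1-m_-}\le CV/\Lambda_- .$$

The third term obeys the same bound, and the claim follows.

For $\alpha_-=0$, take $Y=D/2$ and $w=e^y\phi(y)$ with $\phi(y)=(1-y/Y)_+^{m_-}$. Again $w\ge1$ on $[0,Y-1]$, and the second term tends to zero. The first term equals

$$e^{-s_0}\sum_j\int du\,e^uk(u)\,\phi(u+x_j-s_0).$$

Here $e^uk(u)$ has compact support and is orthogonal to polynomials of degree less than $m_-$. Also $\phi^{(m_--1)}$ has Lipschitz constant $m_-!/Y^{m_-}$. Taylor's formula bounds the first term by $CV/D^{m_-}$, and the third term is smaller. This proves the claim.

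Thus, in all cases,

$$W(\delta)\ge\Lambda_+\Lambda_-/C. \tag{14}$$

### 2. An ideal catalyst

To attain Eq. (14), we first construct a probability density $\mu$ with $\mu*k\ge0$ and with tails governed by $\alpha_\pm$.

We need the following positivity statement, of a type that goes back to Ref. [19] and that also underlies exact catalysis [6,7]. *Let $g$ have compact support and consist of finitely many exponential-polynomial pieces. If $\hat g>0$ on the real line, then $\rho*g\ge0$ for some $\rho(x)=e^{-x^2/2T}1_{[-R_0,R_0]}(x)$.*

Let $[a',b']$ be the smallest interval supporting $g$. Near each endpoint $g$ has a strict sign, which is positive because $\hat g(\theta)>0$ as $\theta\to\pm\infty$. Consider

$$\int_J dy\,g(y)\,e^{\theta y-y^2/2T}. \tag{15}$$

There is a $\Theta$, independent of $T\ge1$, such that this is nonnegative for $\theta\ge\Theta$ and every $J=[y_0,b']$. Indeed, let $g>0$ on $(b'-\epsilon,b')$. Either the integrand is nonnegative on $J$, or $J$ contains this interval. In the latter case the positive part is at least a constant times $e^{\theta(b'-\epsilon/2)}$, and the negative part is $O(e^{\theta(b'-\epsilon)})$. After increasing $\Theta$, the same holds for $\theta\le-\Theta$ and $J=[a',y_0]$.

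Choose $T$ so large that Eq. (15) is positive for $J=[a',b']$ and $|\theta|\le\Theta$. Put $R_0=\Theta T+|a'|+|b'|$. Then $e^{s^2/2T}(\rho*g)(s)$ is Eq. (15) with $\theta=s/T$ and $J=[a',b']\cap[s-R_0,s+R_0]$. Either $J$ is empty or one of the three cases applies. This proves the statement.

We now remove the real zeros of $\hat k$. For $z\ne0$ let

$$E_z(x)=|z|e^{-zx}1_{\{zx>0\}},$$

a probability density with transform $(1-\theta/z)^{-1}$. Put $k_0=k$ if $\sigma=0$. Otherwise put $k_0=k+k'$, so that $k=k_0*E_1$. In both cases $k_0$ has compact support. The real zeros $z_1,\dots,z_N$ of $\hat k_0$, listed with multiplicity, are the numbers $1-\alpha$ with $\Delta(\alpha)=0$.

If $\phi$ has compact support and $\hat\phi(z)=0$, then $\phi*E_z$ has compact support, since far from the origin it equals either $0$ or $|z|e^{-zs}\hat\phi(z)$. Consequently $g=k_0*E_{z_1}*\cdots*E_{z_N}$ has compact support. Its transform has no real zero and equals $\Delta(1)>0$ at the origin. Applying the positivity statement to $g$, we find that the bounded probability density

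$$\mu\propto\rho*E_{z_1}*\cdots*E_{z_N}\qquad\text{satisfies}\qquad\mu*k\ge0. \tag{16}$$

When $\alpha_+$ is absent, we modify $\mu$ slightly. All $z_l$ are then positive. After a translation, $\mu$ vanishes for $x<0$ and is positive just to the right of $0$. On $(a,a+\ell]$, therefore, $\mu*k$ has the strict sign of $k$, and both must be positive. We replace $\mu$ by $\mu*E_1$. This preserves $\mu*k\ge0$ and makes $e^s(\mu*k)(s)$ nondecreasing, so that

$$(\mu*k)(s)\ge e^{-s}/C\qquad(s\ge a+\ell). \tag{17}$$

Partial fractions of the product of the factors $(1-\theta/z)^{-1}$ give, for $x\ge0$,

$$\mu(-x)\le C(1+x)^{m_+-1}e^{-\theta_+x},\qquad \mu(x)\le C(1+x)^{n-1}e^{-\lambda x}. \tag{18}$$

The first bound applies when $\alpha_+$ exists. If $\Delta$ has a zero in $(0,\infty)$, then $(\lambda,n)=(\theta_-,m_-)$ when $\alpha_-$ exists, and we may take $\lambda>1$, $n=1$ when it does not. If $\Delta$ has no such zero, then $(\lambda,n)=(1,m_-+1)$.

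### 3. Finite catalysts

Put $\Lambda=\Lambda_-$ if $\Delta$ has a zero in $(0,\infty)$, and $\Lambda=D^{m_-+1}$ otherwise. Define $X\ge D$ by $e^{\lambda X}=D^{n-1}/\delta$ if $\lambda\le1$, and by $X=D$ if $\lambda>1$. In each of the cases $\lambda<1$, $\lambda=1$, and $\lambda>1$, Eq. (18) gives

$$\int_{-\infty}^Xe^x\mu(x)dx+\delta e^X\le C\Lambda. \tag{19}$$

If $\alpha_+$ exists, take $x_0=D+Y_+$ and $x'=D$. Otherwise take $x_0=x'$ to be a large constant. In both cases $e^{x_0}\asymp\Lambda_+$. Put $x''=x_0+X$, and apply Eq. (9) to the restriction $v$ of $\mu(x-x_0)$ to $[x',x'']$. The resulting catalyst has at most $C\Lambda_+\Lambda$ states, and $1/2\le Z\le2$.

For some fixed $0<\eta<1$, the discarded part of $\mu(x-x_0)$ is bounded by $C\delta B(x)$, where

$$B(x)=e^{-\eta|x-D|}+e^{-\eta|x-x''|}.$$

Since $|k(s)|\le Ce^{-|s|}$, its convolution with $k$ obeys a bound of the same form. It follows that

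$$G(s)\ge0\quad(s\le D+a),\qquad G(s)\ge-C\delta B(s)\quad\text{for all }s. \tag{20}$$

Indeed, if $\alpha_+$ exists, $G$ vanishes below $D+a$, and above that point the rounding error $3e^{-s}$ is at most $C\delta B(s)$. If $\alpha_+$ is absent, $G$ is termwise nonnegative for $s\le x_0+a+\ell$. For larger $s$, Eq. (17) absorbs the rounding error once $x_0$ is large. The discarded part has no effect below $x''+a$, which is at least $D+a$.

Thus Eq. (3) holds with $C\delta$ in place of $\delta$. Rescaling $\delta$ changes $\Lambda_+\Lambda$ by a bounded factor. Using Eq. (4), we obtain $W(\delta)\le W_U(\delta)\le C\Lambda_+\Lambda$.

Suppose next that all $q_i>0$. We make both marginals exact. Now $\sigma\ge0$, so $G$ can be negative only on $[D+a,x''+b]$. Let $k_\pi$ be the kernel in Eq. (6) with $q$ replaced by $\pi$. It is nonnegative, and $k_\pi(0)=\frac12\|p-\pi\|_1>0$. Hence $k_\pi\ge1/C$ on some interval $[0,\ell']$.

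At each point $\xi=D+a+l\ell'\le x''+b$, $l=0,1,\dots$, add $\lceil C'\delta B(\xi)e^\xi\rceil$ states of weight $e^{-\xi}$. Their total weight is $O(\delta)$. Their number is $O(\delta e^{x''})$, which is $O(\Lambda_+\Lambda)$ by Eq. (19). For a large constant $C'$,

$$G(s)+\sum_{\text{new states}}e^{-\xi}k_\pi(s-\xi)\ge0\qquad\text{for all }s.$$

After normalization this says that $p\otimes c\to r$, where $r_{ij}=q_ic_j$ on the old states and $r_{ij}=\pi_ic_j$ on the new ones. The catalyst marginal is exactly $c$. The system marginal is $q+\epsilon(\pi-q)$, with $0\le\epsilon\le C\delta$.

To remove $\epsilon$, fix $\tau>0$ so small that $q-\tau(\pi-q)$ is strictly positive and still gives positive entropy production. Apply the construction to this target, with a fixed small error. We obtain a fixed catalyst, restored exactly, whose system marginal is $q-\tau'(\pi-q)$ with $\tau'>0$.

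Take the disjoint union of the first catalyst and this one, with weights in the ratio $\tau':\epsilon$, and run the two processes on their respective blocks. Both marginals are now exact. Moreover, the conditional distribution of the system equals $q$ outside a set of catalyst states of probability $O(\delta)$. Hence $W_M(\delta)\le C\Lambda_+\Lambda$.

Together with Eq. (14), this proves the principal result.

**Theorem 1.** *Let $\Delta(1)>0$. If $\Delta$ has a zero in $(0,\infty)$, then as $\delta\to0$*

$$W(\delta)\asymp W_U(\delta)\asymp\Lambda_+\Lambda_- . \tag{21}$$

*Otherwise both sizes are $O(D^{m_-+1})$. If all $q_i>0$, the same conclusions hold for $W_M(\delta)$.*

Up to logarithms, the size is therefore $\delta^{-\nu}$, where

$$\nu=\frac{\alpha_+}{\alpha_+-1}+\frac{\alpha_-}{1-\alpha_-} \tag{22}$$

and the term of an absent zero is omitted.

### 4. Mutual information

Assume again that all $q_i>0$. Let $W_I(\delta)$ be the least $W$ for which $p\otimes c\to r$ for some $c$ and some $r$ having marginals $q,c$ and mutual information at most $\delta$. This is the setting of Ref. [12].

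Write $r_{ij}=c_jq_i^{(j)}$. The mutual information is $\sum_{i,j}c_jq_i^{(j)}\ln(q_i^{(j)}/q_i)$, which is $O(\delta)$ for the catalyst just constructed. Hence $\ln W_I\le\nu D+O(\ln D)$.

For the converse, take an optimal catalyst, so that $\ln W=O(D)$. Let $\alpha>0$ be one of $\alpha_\pm$, with multiplicity $m$, and put

$$\alpha'=\alpha+1/D,\qquad M(\beta)=\sum_jc_j^\beta,\qquad J=\{j:\|q^{(j)}-q\|_1>D^{-m-1}\}.$$

Pinsker's inequality gives $c(J)\le2\delta D^{2m+2}$.

The function $H(s)=A[p\otimes c;s]-A[r;s]$ is nonnegative and vanishes for $s\le-C$. Thus $0\le\hat H(1-\alpha')\le C\hat H(1-\alpha)$. Apply Eq. (8) to each pair $(p,q^{(j)})$. Since all $q_i>0$, we get, for $\beta=\alpha,\alpha'$,

$$|\hat H(1-\beta)-\Delta(\beta)M(\beta)|\le C\sum_jc_j^\beta\|q^{(j)}-q\|_1\le C\Big[D^{-m-1}M(\alpha)+\sum_{j\in J}c_j^\alpha\Big]. \tag{23}$$

As $\Delta(\alpha)=0$, the last expression also bounds $|\Delta(\alpha')|M(\alpha')$, after a change of $C$.

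We have $|\Delta(\alpha')|\ge D^{-m}/C$. Also $M(\alpha')\ge M(\alpha)/C$, because the entries with $c_j^\alpha\ge M(\alpha)/2W$ carry at least half of $M(\alpha)$ and satisfy $c_j\ge\delta^C$. Absorbing the first term on the right of Eq. (23), we find

$$M(\alpha)\le CD^m\sum_{j\in J}c_j^\alpha .$$

The sum is at most $c(J)^\alpha$ for $\alpha>1$, and at most $c(J)^\alpha W^{1-\alpha}$ for $\alpha<1$. The Rényi entropies $R_\alpha=\ln M(\alpha)/(1-\alpha)$ of the catalyst therefore satisfy

$$R_{\alpha_+}\ge\frac{\alpha_+D}{\alpha_+-1}-O(\ln D),\qquad R_{\alpha_-}\le\ln W-\frac{\alpha_-D}{1-\alpha_-}+O(\ln D),$$

whenever the respective zero exists and is positive. Since $R_\alpha$ is nonincreasing in $\alpha$ and lies in $[0,\ln W]$, we arrive at the following.

**Theorem 2.** *If $\Delta(1)>0$ and all $q_i>0$, then*

$$\ln W_I(\delta)=\nu\ln(1/\delta)+O(\ln\ln(1/\delta)). \tag{24}$$

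## IV. STRETCHED-EXPONENTIAL REGIME

Now let $\Delta(1)\le0$, and let $m\ge0$ be the order of vanishing of $\Delta$ at $1$. By Eq. (8), the moments of $k$ of order less than $m$ vanish, and

$$\beta\equiv\frac1{m!}\int s^mk(s)ds=\frac{(-1)^m\Delta^{(m)}(1)}{m!}\ne0 .$$

Let $\delta_W$ be the infimum of the errors attainable with $W$ states. It is nonincreasing in $W$.

Both the best entropy and the best catalyst come from a classical quadrature rule $Q$ on $[0,1]$ [20]. The rules we need have positive weights and satisfy

$$\int_0^1\psi-Q\psi=\omega\int_0^1\varphi\,\psi^{(m)}\qquad(\psi\in C^m), \tag{25}$$

where $\varphi$, the normalized Peano kernel, is a probability density. For $m=2n$, the $n$-point Gauss rule has $\omega>0$ and the $(n+1)$-point Lobatto rule has $\omega<0$. For $m=2n-1$, the two $n$-point Radau rules have opposite signs of $\omega$. For $m=0$ we take $Q=0$ and $\omega=\varphi=1$.

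Choose the rule with $\omega\beta<0$. The standard error constants are $m!|\omega|=1/K$, where

$$K=(m+1)\binom m{\lfloor m/2\rfloor}^2\times\begin{cases}m/(m+2)&\text{if $m$ is even and }\Delta^{(m)}(1)>0,\\ 1&\text{otherwise.}\end{cases} \tag{26}$$

Thus $-\beta/\omega=K|\Delta^{(m)}(1)|$.

Let $P(y)$ be the product of $(y-y_l)^2$ over the interior nodes, multiplied by $y$ if $0$ is a node and by $1-y$ if $1$ is a node. It has degree $m$ and is nonnegative on $[0,1]$. By Eq. (25), $\int_0^1P=\omega P^{(m)}$.

Take $L=\ln W+\sqrt{\ln W}$ and $w(s)=P((s-a)/L)$. Using Eq. (3) on $[a,a+L]$ and Eq. (7) beyond it, we find

$$\beta P^{(m)}L^{-m}=\int Fw\ge-\delta L\,\omega P^{(m)}-Ce^{-\sqrt{\ln W}}.$$

Therefore

$$\liminf_{W\to\infty}\delta_W(\ln W)^{m+1}\ge-\beta/\omega. \tag{27}$$

Conversely, Eq. (25) says that $(-1)^m\omega\varphi^{(m)}=1_{[0,1]}-Q\le1$ as distributions on the real line. Convolve $\varphi$ with a smooth probability density supported in $[\epsilon,2\epsilon]$. The result $\varphi_\epsilon$ satisfies the same inequality and is supported in $[\epsilon,1+2\epsilon]$.

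Put $L=\ln W/(1+2\epsilon)$ and $v(x)=\varphi_\epsilon(x/L)/L$. Taylor's formula gives, uniformly in $s$,

$$(v*k)(s)=(-1)^m\beta v^{(m)}(s)+O_\epsilon(L^{-m-2})\ge\frac\beta\omega L^{-m-1}-O_\epsilon(L^{-m-2}).$$

The catalyst obtained from $v$ has at most $\int e^xv\le W$ states. Since $G$ and $v*k$ vanish below $\epsilon L+a$, both errors in Eq. (9) are $O(e^{-\epsilon L})$. Letting $W\to\infty$ and then $\epsilon\to0$, we see that $\delta_W(\ln W)^{m+1}\to-\beta/\omega$. Inverting this relation gives the result.

**Theorem 3.** *Suppose that $\Delta(1)\le0$ and $\Delta\not\equiv0$. Let $m\ge0$ be the order of vanishing of $\Delta$ at $1$, and let $K$ be given by Eq. (26). Then as $\delta\to0$*

$$\ln W(\delta)\sim\left(\frac{K\,|\Delta^{(m)}(1)|}{\delta}\right)^{1/(m+1)}. \tag{28}$$

For $m=0$, the scaling $\delta_W\asymp1/\ln W$ is the familiar one of embezzlement [9,11].

## V. EXAMPLES

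Here $\pi$ is uniform. We relate the results to the entropies examined in Ref. [2].

### 1. $\kappa$-entropy

Every choice $0<\alpha_-<1<\alpha_+$ occurs already for $d=4$. Through a positive distribution with distinct entries passes a curve on which the power sums of orders $\alpha_-$, $1$, and $\alpha_+$ are constant. Its tangent has alternating signs, because the minors of the Jacobian are generalized Vandermonde determinants.

For two nearby points $p,q$ on this curve, the exponential sum $\sum_ip_i^\alpha-\sum_iq_i^\alpha$ has four sign changes. By Descartes' rule, its only real zeros are $0,\alpha_-,1,\alpha_+$, and all are simple. Interchanging $p$ and $q$ if necessary, we have $\Delta(1)>0$.

The $\kappa$-entropy corresponds to $w(s)=\cosh\kappa s$. When $\alpha_\pm=1\pm\kappa$, its two exponentials are the weights used in Sec. III.1, and it takes equal values on $p\otimes c$ and $q\otimes c$ for every $c$. For these pairs Theorem 1 gives

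$$W(\delta)\asymp\delta^{-2/\kappa}.$$

### 2. Quantum-group entropy

With deformation parameter $\zeta\in(0,1)$, this entropy is built from the orders $\zeta$ and $1/\zeta$. When they are the nearest zeros and are simple, $W(\delta)\asymp\delta^{-(1+\zeta)/(1-\zeta)}$. An explicit pair with $\zeta=1/2$ is

$$p=\frac{(196,169,25,9)}{399},\qquad q=\frac{(225,121,49,4)}{399}.$$

Indeed, $\{14,13,5,3\}$ and $\{15,11,7,2\}$ have equal sums of first, second, and fourth powers. There are again four sign changes, and $\Delta<0$ for large $\alpha$. Hence $\Delta>0$ on $(1/2,2)$, with simple zeros at the endpoints, and

$$W(\delta)\asymp W_U(\delta)\asymp W_M(\delta)\asymp\delta^{-3}.$$

The two orders separately account for only $\delta^{-1}$ and $\delta^{-2}$.

### 3. Entropy for stretched-exponential distribution

The weight $w(s)=s^n$ gives, up to scaling, the entropy associated with $f(t)=\exp(-t^{1/(n+1)})$. The optimal weight of Sec. IV is thus a linear combination of those of stretched-exponential entropies.

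Suppose that $p$ and $q$ have equal Shannon entropies, but that the variances $V_p,V_q$ of their surprisals differ. This variance was related to catalyst size in Ref. [15]. Here $m=1$, $K=2$, and $\Delta'(1)=(V_p-V_q)/2$, so that

$$\ln W(\delta)\sim\sqrt{|V_p-V_q|/\delta}.$$

For $p=(\frac12,\frac18,\frac18,\frac18,\frac18)$ and $q=(\frac14,\frac14,\frac14,\frac14,0)$, we obtain $\log_2W(\delta)\sim\delta^{-1/2}$ in either direction.

## VI. CONCLUDING REMARKS

We have shown that the H-theorem and the stability estimates of generalized entropies give bounds on the size of a catalyst that can be attained. The ordinary second law separates the transitions of at most polynomial cost from those of stretched-exponential or exponential cost. The unstable Rényi entropies fix the degree of the polynomial.

In particular, let $u>0$ and $\Delta\not\equiv0$. An error $O(W^{-u})$ is attainable if $\Delta(1)>0$ and $u\nu<1$. It is unattainable if $\Delta(1)\le0$, or if $\Delta(1)>0$ and $u\nu>1$. The exponent does not depend on how strongly the laws beyond $\alpha_\pm$ are violated.

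The estimates concern fixed $p,q,\pi$ and are not uniform in them. When $\Delta>0$ throughout $(0,\infty)$, we have proved a polylogarithmic upper bound but have not determined the exact order. Quantum states that do not commute with the equilibrium state are not covered.
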